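# Local Estimation Is Equivalent to MAP Estimation at All Loads, on Average over SNR, Exactly When a Bounded-Degree Pattern Is Hyperfinite

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines the sparsity patterns on which local estimation, of which belief propagation (BP) is the main example, matches maximum *a posteriori* (MAP) estimation in linear systems with Gaussian noise. Patterns have bounded degree and are otherwise arbitrary. The load is varied by letting each user send several symbols on its chips. The inputs are bounded, and the gap between the local and the full posterior is averaged over the users and over an interval of signal-to-noise ratio (SNR). The supremum of this gap over all systems on a pattern is shown to equal the fraction of users outside the hyperfinite part of the pattern. Hence equivalence holds at all loads if and only if the pattern is hyperfinite. The converse uses high load, high SNR and suitably chosen gains. It rests on a sharp threshold, valid on every pattern and uniformly in its size, for binary inputs and random signatures at high load. For regular patterns with equal gains and a user-transitive local limit, the local and MAP thresholds in decibels have high-load ratio $\Lambda/(\Lambda-h)$, where $\Lambda$ is the user degree and $h$ is the isoperimetric constant of the limit.**

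## I. Introduction

Suppose that independent symbols pass through a sparse linear transformation and are observed in Gaussian noise, as in sparsely spread code-division multiple access (CDMA). The MAP estimate of one symbol depends on the entire output. An estimator such as BP, run for a fixed number of iterations, reads only the outputs near that symbol in the factor graph. This paper asks when nothing is lost by doing so.

For random patterns the question has a long history. Tanaka [3] and Guo and Verdú [4] predicted the MAP performance of dense systems, and the predictions were later proved for Gaussian matrices [7], [8]. Following [5] and [6], Wang and Guo [1] showed that a finite neighborhood nearly determines the posterior of each symbol in a large sparse system. They assume that the graph has no short cycles, that the degrees grow, and that the load is below a threshold. At higher loads BP can be strictly suboptimal; see [9] for a statistical physics analysis at bounded degree. Spatial coupling [10] shows that the geometry of the pattern affects this loss.

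The closest work on general graphs is by El Alaoui and Montanari [11]. For pairwise observations on graphs with an amenable local limit, they prove that local estimation is optimal when a fraction of the symbols is disclosed, for almost every value of that fraction. They also exhibit a gap on random regular graphs. These results leave two questions. Is side information needed for linear systems? Does *every* pattern outside the amenable class carry a system with a gap?

We answer both for bounded-degree patterns. The relevant form of amenability is *hyperfiniteness* [12], [13]: the graph can be cut into bounded pieces by deleting a small fraction of its edges. The results are as follows.

(i) On a hyperfinite pattern, the local and full posteriors agree on average over users and SNR. This holds for every load, every bounded input distribution and all coefficients of bounded mean square, without side information.

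(ii) On every other pattern, some system with binary inputs, at high load and SNR, has a gap that no finite radius closes. The worst-case gap equals an explicit invariant of the pattern.

(iii) For binary inputs and random signatures with a bounded density, the users that can be decoded at high load from any set of chips are identified by a load-balancing problem.

Thus the absence of short cycles, which makes BP easy to analyze, prevents it from being optimal at all loads unless the graph is essentially a forest.

The proof of (i) combines the genie and area arguments of [1], [5], [11] with a deconvolution step that passes from chips to symbols. The main difficulty in (ii) and (iii) is to obtain a lower bound uniform in the radius. On an expanding graph, an entropy estimate with error proportional to the volume of a ball says nothing about its center. We instead bound the connected component on which a posterior sample *agrees* with the input. The treatment of the normalizing constant follows the planting method, as in [18], [19], and the use of a random linear form as a hash of binary data goes back to subset-sum hashing [20]. Balanced allocations are due to Hajek [15], who also studied their dependence on boundary conditions [16].

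Section II gives the model and Section III states the results. Section IV proves the upper bound on the gap. Section V establishes the high-load threshold, from which Section VI derives the converse. Section VII concludes.

## II. Model and Formulation

### A. Linear System

A *pattern* is a bipartite graph with $K$ users and $L$ chips. We fix a sequence of patterns $G_n$ with $K\to\infty$ and all degrees between $1$ and a constant $\Delta$, so that $L\le\Delta K$. The neighbors of user $k$ and chip $l$ are denoted by $\partial k$ and $\partial l$.

User $k$ sends a block $X_k\in\mathbb R^m$. All $mK$ symbols are independent with a common distribution $P_X$ of bounded support. Chip $l$ receives

$$Y_l=\sqrt\gamma\,W_l+N_l,\qquad W_l=\sum_{k\in\partial l}\langle s_{lk},X_k\rangle, \tag{1}$$

where the $N_l$ are independent standard Gaussian variables. In matrix form, $\boldsymbol Y=\sqrt\gamma\,\boldsymbol{SX}+\boldsymbol N$. The load is $mK/L$, and increasing $m$ raises it without changing the pattern, as in multicode CDMA.

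The coefficients $s_{lk}\in\mathbb R^m$ are known to the receiver and independent of $(\boldsymbol X,\boldsymbol N)$. They may be deterministic, and some may be zero. A *system on $(G_n)$* is a choice of $m$ and $P_X$, both independent of $n$, and of coefficients with $\sup_{n,l,k}\mathsf E\|s_{lk}\|^2<\infty$.

### B. Local Estimation and BP

Let $p_k$ be the posterior of $X_k$ given $\boldsymbol S$ and $\boldsymbol Y$. Let $p_k^{(t)}$ be its posterior given $\boldsymbol S$ and the chips within distance $2t-1$ of $k$. The optimal estimators of radius $t$ are those based on $p_k^{(t)}$. If the ball of radius $2t$ is a tree, $t$ iterations of BP compute $p_k^{(t)}$. Put

$$g_{n,t}(\gamma)=\frac1K\sum_k\mathsf E\,\big\|p_k^{(t)}-p_k\big\|_{\rm TV}\in[0,1].$$

For $0<\gamma_1<\gamma_2<\infty$, the *gap* of the system on $[\gamma_1,\gamma_2]$ is

$$\limsup_{t\to\infty}\,\limsup_{n\to\infty}\frac1{\gamma_2-\gamma_1}\int_{\gamma_1}^{\gamma_2}g_{n,t}(\gamma)\,\mathrm d\gamma. \tag{2}$$

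Local and MAP estimation are *asymptotically equivalent* if the gap vanishes on every such interval.

### C. Hyperfinite Patterns

The sequence $(G_n)$ is *hyperfinite* if for every $\epsilon>0$ there is an $R$ such that, for all large $n$, deleting at most $\epsilon K$ edges leaves components of at most $R$ nodes. Banded patterns, lattices of any dimension and bounded-degree planar graphs [14] are examples.

For a set $A$ of nodes, let $e(A)$ be the number of edges leaving it. Call $A$ an *$(R,\epsilon)$-cell* if $|A|\le R$ and $e(A)\le\epsilon|A|$. Let $u_n(R,\epsilon)$ be the smallest fraction of users left uncovered by a family of disjoint cells. Define

$$\theta(\epsilon)=\lim_{R\to\infty}\limsup_{n\to\infty}u_n(R,\epsilon),\qquad \theta=\lim_{\epsilon\downarrow0}\theta(\epsilon). \tag{3}$$

The limit in $R$ is nonincreasing, and $\theta(\epsilon)$ increases to $\theta$ as $\epsilon\downarrow0$. We regard $\theta$ as the fraction of users outside the hyperfinite part.

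*Lemma 1:* The sequence is hyperfinite if and only if $\theta=0$.

*Proof:* Suppose that deleting $\zeta K$ edges leaves components of size at most $R$. Those that are not $(R,\epsilon)$-cells contain at most $2\zeta K/\epsilon$ nodes. Letting $\zeta\to0$ gives $\theta(\epsilon)=0$.

Conversely, take an optimal family of cells, and delete the edges leaving cells and the edges at uncovered users. This removes at most $[\epsilon(1+\Delta)+\Delta u_n(R,\epsilon)]K$ edges and leaves components of size at most $R$. ∎

### D. Balanced Shares

For a set $U$ of users, let $\mathcal T(U)$ be the set of chips with at least one user in $U$. Let $\mathcal I(U)\subset\mathcal T(U)$ consist of those with all their users in $U$.

Give each chip a weight $c_l\ge0$, and write $c(F)=\sum_{l\in F}c_l$. An *allocation* of a set $F$ of chips splits each $c_l$, $l\in F$, into nonnegative parts among the users in $\partial l$. User $k$ receives a total $r_k$. The *balanced shares* $r_k(F)$ are the totals that minimize $\sum_k r_k^2$ [15]. They are unique by strict convexity.

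In a minimizing allocation, a chip gives weight only to those of its users with the smallest share, since otherwise a small transfer would reduce the sum. It follows that if $r_k(F)>0$, the set $V=\{j:r_j(F)\ge r_k(F)\}$ receives weight only from $F\cap\mathcal I(V)$. Therefore

$$r_k(F)\le\max_U\frac{c(F\cap\mathcal I(U))}{|U|}, \tag{4}$$

where $U$ ranges over nonempty sets of users of the chips in $F$.

## III. Main Results

### A. Equivalence of Local and MAP Estimation

*Theorem 1 (Characterization):* For every bounded-degree sequence of patterns, the supremum of the gap (2) over all systems and SNR intervals equals $\theta$. In particular, local and MAP estimation are asymptotically equivalent for every system on $(G_n)$ if and only if $(G_n)$ is hyperfinite.

This follows from Lemma 1 and the next two theorems.

*Theorem 2 (Upper bound):* Every system on $(G_n)$ has gap at most $\theta$ on every SNR interval.

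*Theorem 3 (Converse):* For every $\epsilon>0$ and every sufficiently large $m$, there are a system on $(G_n)$ with equiprobable $\pm1$ symbols and an infinite set $\mathcal N$ of indices with the following property. For every $t$, all large $n\in\mathcal N$ and all $\gamma\in[1,2]$:

- the bit error rate of MAP detection is at most $\epsilon$;
- the bit error rate of every detector of radius $t$ is at least $\theta/2-\epsilon$;
- $g_{n,t}(\gamma)\ge\theta-\epsilon$.

Say that $(G_n)$ has *few short cycles* if, for each fixed radius, the ball around all but $o(K)$ users is a tree.

*Corollary 1 (Optimality of BP):* Suppose that $(G_n)$ has few short cycles. Then BP is asymptotically equivalent to MAP estimation, in the sense of (2), for every system on $(G_n)$ if and only if $G_n$ becomes a forest after deleting $o(K)$ edges.

*Proof:* BP computes $p_k^{(t)}$ for all but $o(K)$ users, so Theorem 1 applies. Bounded-degree forests are hyperfinite. Conversely, cut a hyperfinite pattern into bounded pieces by deleting $\epsilon K$ edges. Only $o(K)$ pieces contain a cycle, so $o(K)$ further deletions leave a forest. Since $\epsilon$ is arbitrary, the claim follows. ∎

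### B. Exact Thresholds at High Load

The *random binary system with weights $(c_l)$* has equiprobable $\pm1$ symbols, $\gamma=1$, and

$$s_{lk}=2^{mc_l}(\xi_{lk1},\dots,\xi_{lkm}). \tag{5}$$

The $\xi$'s are independent with a common distribution of mean zero, whose variance and density are bounded by a constant $\kappa\ge1$. Chip $l$ can then carry about $mc_l$ bits, while each user sends $m$ bits.

For a set $F$ of chips, let $Q_k(F)$ be the expected posterior probability of the true block $X_k$, given $\boldsymbol S$ and the outputs in $F$. The MAP block error probability is at most $1-Q_k(F)$.

*Theorem 4 (Threshold on every pattern):* For each $\delta>0$ there is an $m_0=m_0(\delta,\Delta,\kappa)$ such that the following holds for every random binary system with $m\ge m_0$ and degrees at most $\Delta$, every set $F$ of chips and every user $k$.

(a) If $r_k(F)\ge1+\delta$, then $Q_k(F)\ge1-2^{-\delta m/4}$.

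(b) If $r_k(F)\le1-\delta$, then $Q_k(F)\le2^{-\delta m/4}$. Moreover, every detector using only the outputs in $F$ has bit error rate at least $\frac12-m^{-1/6}$ on user $k$. Both statements remain true if each user's block is independently disclosed with probability at most $2^{-m}$.

The essential point is that $m_0$ does not depend on the size of $F$. One fixed system can therefore defeat all radii.

Now let all users have degree $\Lambda$ and all chips degree $\Gamma$. Suppose that $(G_n)$ converges locally to an infinite connected graph $\mathcal G$ whose automorphisms act transitively on users. This means that, for each radius, all but $o(K)$ users have the same ball as a user of $\mathcal G$. Define the isoperimetric constant

$$h=\inf_U\frac{e(U\cup\mathcal I(U))}{|U|},$$

where $U$ ranges over finite nonempty sets of users of $\mathcal G$.

*Theorem 5 (Isoperimetric formula):* In this setting, consider the random binary system with all weights equal to $c$. Take limits in the order $n\to\infty$, $t\to\infty$, $m\to\infty$, using either upper or lower limits. The bit error rates of the MAP detector and of the best detector of radius $t$ tend to $0$ when $c$ is above, and to $1/2$ when $c$ is below, the respective thresholds

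$$c_{\rm MAP}=\frac\Gamma\Lambda,\qquad c_{\rm loc}=\frac\Gamma{\Lambda-h}. \tag{6}$$

The SNR per chip is $20mc\log_{10}2+O(\log m)$ dB, so the ratio of the two thresholds in decibels tends to $\Lambda/(\Lambda-h)$.

On the regular tree with $\Lambda,\Gamma\ge2$, we have $|\mathcal I(U)|\le(|U|-1)/(\Gamma-1)$, with equality for balls. Hence $h=\Lambda-\Gamma/(\Gamma-1)$, and the BP threshold is $\Gamma-1$. For example, place users on the edges and chips on the vertices of a cubic graph. The MAP threshold is $3/2$. The local threshold is $3/2$ on the hexagonal lattice and $2$ on graphs of large girth.

## IV. The Upper Bound

We prove Theorem 2. Constants may depend on the system, on $\Delta$ and on $[\gamma_1,\gamma_2]$, but not on $n$, $R$ or $\epsilon$. In Subsections A and B the matrix $\boldsymbol S$ is fixed.

### A. The Genie and the I-MMSE Formula

Let $A$ be a connected set of nodes, and let $Y_A$ be the outputs of its chips. A genie discloses the collection $Z$ of blocks of all users incident to an edge leaving $A$. Call a user *interior* if it belongs to $A$ and is not disclosed. For a chip $l\in A$, put

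$$D_l(\gamma)=\mathsf E\big(\mathsf E[W_l\mid Y_A,Z]-\mathsf E[W_l\mid Y_A]\big)^2.$$

We use the following identity from [17]. For a square-integrable vector $W$ and independent standard Gaussian noise $N$,

$$\frac{\mathrm d}{\mathrm d\gamma}I(W;\sqrt\gamma W+N)=\frac12\mathsf E\big\|W-\mathsf E[W\mid\sqrt\gamma W+N]\big\|^2.$$

Apply it with and without conditioning on $Z$. Since $I(Z;Y_A)=I(\boldsymbol X;Y_A)-I(\boldsymbol X;Y_A\mid Z)$, orthogonality gives

$$\int_0^{\gamma_2}\sum_{l\in A}D_l(\gamma)\,\mathrm d\gamma=2I(Z;Y_A)\big|_{\gamma=\gamma_2}.$$

The undisclosed blocks are independent of $Z$, so conditioning on them can only increase $I(Z;Y_A)$. The resulting Gaussian channel carries at most half its received signal energy in nats. Thus

$$\int_0^{\gamma_2}\sum_{l\in A}D_l(\gamma)\,\mathrm d\gamma\le\gamma_2\operatorname{var}(P_X)\sum_{j\ \text{disclosed}}\ \sum_{l\in\partial j}\|s_{lj}\|^2. \tag{7}$$

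The expectation of the right side over $\boldsymbol S$ is at most $Ce(A)$.

### B. From Chips to Symbols

Since $\boldsymbol S$ may have a large kernel, (7) does not directly control the symbols. The next lemma supplies this step.

*Lemma 2:* For every $\eta>0$ and $M<\infty$ there is a constant $C_{\eta,M}$ with the following property. Let $\gamma\in[\gamma_1,\gamma_2]$, let $k$ be interior, and suppose that $\|s_{lj}\|\le M$ for all $l\in\partial k$ and $j\in\partial l$. Then

$$\mathsf E\big\|P_{X_k\mid Y_A,Z}-P_{X_k\mid Y_A}\big\|_{\rm TV}\le\eta+C_{\eta,M}\sum_{l\in\partial k}D_l(\gamma). \tag{8}$$

*Proof:* All chips of $k$ lie in $A$. Write their outputs as

$$Y_{\partial k}=HX_k+V+N_{\partial k},$$

where $V$ is the interference from other users and $\sqrt\gamma$ is absorbed in $H$ and $V$. Both $H$ and $V$ lie in fixed compact sets. There are finitely many possible dimensions $|\partial k|$, so we may fix one.

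Let $O$ denote the other outputs in $A$. Then $X_k$, $N_{\partial k}$ and $(V,O,Z)$ are independent. Let $\mu$ be the law of $V$ given $O$, and $\nu$ its law given $(O,Z)$.

Let $a_\mu$ be the density of $\mu$ convolved with the standard Gaussian law, and set $f_\mu(y)=\int a_\mu(y-Hx)\,P_X^{\otimes m}(\mathrm dx)$. Given $O$ and $Y_{\partial k}=y$, the posterior of $X_k$ has density $a_\mu(y-Hx)/f_\mu(y)$ with respect to the prior. The posterior mean of $HX_k+V$ is $y+\nabla\log f_\mu(y)$. The same formulas hold with $\nu$ when $Z$ is also given. Define

$$J(H,\mu,\nu)=\int f_\nu\,\|\nabla\log f_\nu-\nabla\log f_\mu\|^2\,\mathrm dy,$$

$$\Psi(H,\mu,\nu)=\frac12\iint\Big|a_\nu(y-Hx)-\frac{f_\nu(y)}{f_\mu(y)}a_\mu(y-Hx)\Big|\,P_X^{\otimes m}(\mathrm dx)\,\mathrm dy.$$

The left side of (8) is $\mathsf E\Psi$, and $\mathsf EJ=\gamma\sum_{l\in\partial k}D_l$.

With the weak topology on measures, the triples $(H,\mu,\nu)$ range over a compact space. Along a convergent sequence of triples, the densities above and their gradients converge pointwise, and the limiting densities are positive. Hence $\Psi$ is continuous by Scheffé's lemma, and $J$ is lower semicontinuous by Fatou's lemma.

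If $J=0$, then $f_\nu/f_\mu$ is constant, so $f_\nu=f_\mu$. The characteristic function of $HX_k+N_{\partial k}$ is nonzero near the origin, so those of $\mu$ and $\nu$ agree there. Compact support makes them analytic. Therefore $\mu=\nu$ and $\Psi=0$.

It follows that $J$ is bounded below by some $j_0>0$ on the compact set $\{\Psi\ge\eta\}$. Since $\Psi\le1$, we have $\Psi\le\eta+J/j_0$ everywhere. Taking expectations proves (8). ∎

### C. The Sandwich

Take disjoint $(R,\epsilon)$-cells attaining $u_n(R,\epsilon)$, and split them into connected components $A$. Then

$$\sum_Ae(A)\le\epsilon(1+\Delta)K.$$

In particular, all but $\epsilon(1+\Delta)K$ of the covered users are interior.

Let $k$ be interior to $A$ and let $t\ge R$. Given $Z$, the chips in $A$ and the chips outside $A$ involve disjoint sets of unknown blocks. Hence

$$P_{X_k\mid\boldsymbol Y,Z}=P_{X_k\mid Y_A,Z}.$$

The observations defining $p_k^{(t)}$ and $p_k$ both contain $Y_A$ and are contained in $(\boldsymbol Y,Z)$. By Jensen's inequality, the expected distance from either posterior to $P_{X_k\mid Y_A}$ is at most the left side of (8).

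Fix $\eta$. By Markov's inequality, we can choose $M$ so that for each user the coefficient condition of Lemma 2 fails with probability at most $\eta$. Sum (8) over the interior users that satisfy it, noting that each $D_l$ occurs at most $\Delta$ times. Averaging over $\boldsymbol S$ and using (7) gives

$$\frac1{\gamma_2-\gamma_1}\int_{\gamma_1}^{\gamma_2}g_{n,t}\,\mathrm d\gamma\le u_n(R,\epsilon)+3\eta+C_\eta\epsilon\qquad(t\ge R).$$

Take upper limits in $n$ and $t$. Then let $R\to\infty$, $\epsilon\to0$ and $\eta\to0$, in that order. This proves Theorem 2. ∎

## V. The Threshold at High Load

Consider a finite random binary system, and let $\boldsymbol X'$ be a sample from its posterior. Two users are *adjacent* if they share a chip. At most $\Delta^{4u}$ connected sets of $u$ users contain a given user, because each is the range of a walk of length $2(u-1)$ from that user.

In this section $C\ge1$ depends only on $\Delta$ and $\kappa$. We repeatedly use one consequence of (5). If two fixed inputs $\boldsymbol x$ and $\boldsymbol x'$ differ at some user of chip $l$, then

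$$(\boldsymbol S(\boldsymbol x-\boldsymbol x'))_l\ \text{ has a density bounded by }\ \kappa2^{-mc_l}. \tag{9}$$

To see this, condition on all coefficients except one that multiplies a nonzero difference.

### A. Components of Disagreement

The first bound is a standard Bhattacharyya estimate, in the spirit of the error decomposition in [2].

*Lemma 3:* The probability that a given set $U$ is a connected component of $\{j:X'_j\ne X_j\}$ is at most

$$C^{|U|}\,2^{m(|U|-c(\mathcal T(U)))}.$$

*Proof:* Condition on $\boldsymbol X$, and fix blocks $x_j\ne X_j$ for $j\in U$. Let $\boldsymbol x^\circ$ be $\boldsymbol X$ with these blocks substituted, and let

$$\rho=\frac{p(\boldsymbol Y\mid\boldsymbol x^\circ,\boldsymbol S)}{p(\boldsymbol Y\mid\boldsymbol X,\boldsymbol S)}.$$

Consider the inputs that have these blocks on $U$ and agree with $\boldsymbol X$ at every outside user adjacent to $U$. Resetting their blocks on $U$ to the true values is an injective map that divides posterior probability by $\rho$. Their total posterior probability is therefore at most $\min(1,\rho)\le\sqrt\rho$.

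The mean of $\sqrt\rho$ over the noise is $\exp(-\|\boldsymbol S(\boldsymbol X-\boldsymbol x^\circ)\|^2/8)$. By (9) and the independence of the rows, its mean over $\boldsymbol S$ is at most

$$\prod_{l\in\mathcal T(U)}\sqrt{8\pi}\,\kappa\,2^{-mc_l}.$$

Summing over at most $2^{m|U|}$ choices of blocks proves the lemma. ∎

### B. Components of Agreement

In the second bound, the chips outside a chosen set enter only through a normalized posterior. This is why the size of the system does not appear.

*Lemma 4:* Let $B_0\subset B$ be sets of chips. Let $\mathcal E=\mathcal E(\boldsymbol X)$ be a set of inputs, each of which differs from $\boldsymbol X$ at some user of every chip in $B\setminus B_0$. Let $\mu$ be the posterior of the input given $\boldsymbol S$ and the outputs outside $B$. Then

$$\mathsf P\{\boldsymbol X'\in\mathcal E\}\le\Big[\mathsf E\mu(\mathcal E)\,(C\sqrt m)^{|B|}\,2^{mc(B_0)}\Big]^{1/3}. \tag{10}$$

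The same holds if both posteriors are also given the blocks of an independently chosen set of users.

*Proof:* Let $\varphi$ be the standard Gaussian density. The posterior probability of $\mathcal E$ is $T_{\mathcal E}/T$, where

$$T_{\mathcal E}=\sum_{\boldsymbol x\in\mathcal E}\mu(\boldsymbol x)\prod_{l\in B}\varphi\big(N_l+(\boldsymbol S(\boldsymbol X-\boldsymbol x))_l\big)$$

and $T$ is the same sum over all inputs.

Condition on everything except the rows of $\boldsymbol S$ in $B$. This fixes $\mu$ and $\mathcal E$. Using (9) on $B\setminus B_0$ and $\varphi\le1$ on $B_0$, we obtain

$$\mathsf ET_{\mathcal E}\le\mathsf E\mu(\mathcal E)\prod_{l\in B\setminus B_0}\kappa2^{-mc_l}. \tag{11}$$

Put $\tau_l^2=(1+\Delta\kappa)m4^{mc_l}$ and introduce the product Cauchy density

$$q(y)=\prod_{l\in B}\frac1{\pi\tau_l(1+y_l^2/\tau_l^2)}.$$

The denominator $T$ is the conditional density of $Y_B$ given $\boldsymbol S$ and the remaining observations, evaluated at $Y_B$. Hence

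$$\mathsf E[q(Y_B)/T]=1. \tag{12}$$

Given $\boldsymbol X$ alone, the outputs are independent and $\mathsf E[Y_l^2\mid\boldsymbol X]\le\tau_l^2$. Hence

$$\mathsf E[1/q(Y_B)]\le\prod_{l\in B}2\pi\tau_l. \tag{13}$$

Since $T_{\mathcal E}/T\le1$, Hölder's inequality gives

$$\mathsf E\frac{T_{\mathcal E}}T\le\mathsf E\Big(\frac{T_{\mathcal E}}T\Big)^{1/3}\le\Big(\mathsf ET_{\mathcal E}\cdot\mathsf E\frac{q(Y_B)}T\cdot\mathsf E\frac1{q(Y_B)}\Big)^{1/3}.$$

Substituting (11)–(13) proves (10). Disclosed blocks change none of these steps. ∎

Apply the lemma with $B=\mathcal T(U)$ and $B_0=\mathcal I(U)$. Let $\mathcal E$ consist of the inputs that agree with $\boldsymbol X$ on $U$ and disagree with it at every outside user adjacent to $U$. Every chip in $B\setminus B_0$ has such a user.

No chip outside $B$ touches $U$, so the undisclosed blocks of $U$ are independent and uniform under $\mu$. If blocks are disclosed with probability at most $2^{-m}$, it follows that $\mathsf E\mu(\mathcal E)\le(2\cdot2^{-m})^{|U|}$. We conclude that

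$$\mathsf P\big\{U\text{ is a component of }\{j:X'_j=X_j\}\big\}\le(Cm^{\Delta})^{|U|}\,2^{-m(|U|-c(\mathcal I(U)))/3}. \tag{14}$$

### C. Proof of Theorem 4

Discard the chips outside $F$ and fix a minimizing allocation. Note that $Q_k(F)=\mathsf P\{X'_k=X_k\}$ is the expected sum of the squared posterior probabilities of the block. By Jensen's inequality, additional observations cannot decrease it.

*(a)* Let $V=\{j:r_j(F)\ge1+\delta\}$, and keep only the chips in $\mathcal I(V)$. These include every chip that gives weight to $V$. In the resulting system, every $U\subset V$ therefore satisfies

$$c(\mathcal T(U))\ge\sum_{j\in U}r_j(F)\ge(1+\delta)|U|.$$

Summing Lemma 3 over the connected sets containing $k$ gives

$$1-Q_k(F)\le\sum_{u\ge1}(C\Delta^42^{-\delta m})^u\le2^{-\delta m/4}$$

for large $m$.

*(b)* Let $V=\{j:r_j(F)\le1-\delta\}$. Disclose all users outside $V$ and subtract their signals. What remains is a random binary system on $V$ and the chips touching $V$. Each such chip gives all its weight to users in $V$. In this system, every $U\subset V$ therefore satisfies

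$$c(\mathcal I(U))\le\sum_{j\in U}r_j(F)\le(1-\delta)|U|.$$

Summing (14) over the connected sets containing $k$ gives

$$Q_k(F)\le\sum_{u\ge1}(C\Delta^4m^\Delta2^{-\delta m/3})^u\le2^{-\delta m/4}$$

for large $m$.

It remains to exclude partial recovery of the block. Return to the system with chips $F$. Apply Lemma 4 with $B=F\cap\partial k$, $B_0=\emptyset$ and

$$\mathcal E=\{\boldsymbol x:x_k\ne X_k,\ \langle x_k,X_k\rangle\ge m^{2/3}\}.$$

Hoeffding's inequality gives $\mu(\mathcal E)\le e^{-m^{1/3}/2}$; if $k$ is disclosed, then $\mu(\mathcal E)=0$. Let $\hat X_k$ be the posterior mean. For large $m$,

$$\frac{\mathsf E\|\hat X_k\|^2}m=\frac{\mathsf E\langle X'_k,X_k\rangle}m\le m^{-1/3}+Q_k(F)+\big[(C\sqrt m)^\Delta e^{-m^{1/3}/2}\big]^{1/3}\le2m^{-1/3}.$$

The minimum bit error rate is $\frac12(1-\mathsf E\|\hat X_k\|_1/m)$. By the Cauchy–Schwarz inequality, it is at least $\frac12-m^{-1/6}$. Every condition imposed on $m$ involves only $\delta$, $\Delta$ and $\kappa$. ∎

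## VI. The Converse and the Isoperimetric Formula

### A. Extracting an Expanding Part

We now prove Theorem 3, beginning with a standard peeling argument. Fix a small $\zeta\in(0,1)$. By (3), there are $R_n\to\infty$ and an infinite set $\mathcal N$ along which

$$\liminf u_n(R_n,\sqrt\zeta)\ge\theta(\sqrt\zeta).$$

Repeatedly remove from $G_n$ a nonempty set $A$ of at most $R_n$ nodes that has at most $\zeta|A|$ edges to the rest of the current graph, and delete those edges. Let $G_n'$ be what remains when no such set exists. The construction has three properties.

1. At most $\zeta(1+\Delta)K$ edges have been deleted.
2. Every nonempty set $A$ of at most $R_n$ nodes of $G'_n$ has more than $\zeta|A|$ edges leaving it in $G'_n$.
3. The fraction of users in $G'_n$ is at least $u_n(R_n,\sqrt\zeta)-2(1+\Delta)\sqrt\zeta$.

For the last property, note that every edge of $G_n$ leaving a removed set has been deleted, and it leaves at most two such sets. The removed sets that are not $(R_n,\sqrt\zeta)$-cells therefore contain at most $2(1+\Delta)\sqrt\zeta K$ nodes. The others form a disjoint family of cells.

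### B. Choosing the Gains

Set the coefficients on deleted edges to zero, and ignore the nodes that become isolated. At most $\zeta(1+\Delta)K$ users are lost in this way, none of them in $G'_n$. Degrees and neighborhoods below refer to the resulting pattern, in which $G_n'$ is disconnected from the removed sets.

Use (5) with standard Gaussian $\xi$'s and

$$\delta=\frac\zeta{3\Delta},\qquad c_l=(1+\delta)\sum_{j\in\partial l}\frac1{|\partial j|}.$$

The weights are bounded, so this defines a system on $(G_n)$ for each $m$. Any $\gamma\in[1,2]$ can be absorbed into the $\xi$'s, with $\kappa=2$.

Giving $(1+\delta)/|\partial j|$ to user $j$ from each of its chips makes all totals equal to $1+\delta$. Since their sum is fixed, these are the balanced shares. By Theorem 4(a), the full posterior gives expected mass at least $1-2^{-\delta m/4}$ to the true block of every nonisolated user.

Next, let $U$ be a nonempty set of at most $R_n/(1+\Delta)$ users of $G'_n$. The edges leaving $U\cup\mathcal I(U)$ are exactly those joining $U$ to chips outside $\mathcal I(U)$. By property 2 there are more than $\zeta|U|$ of them, so

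$$c(\mathcal I(U))=(1+\delta)\Big(|U|-\sum_{j\in U}\frac{|\partial j\setminus\mathcal I(U)|}{|\partial j|}\Big)\le(1+\delta)(1-3\delta)|U|\le(1-\delta)|U|. \tag{15}$$

Fix $t$ and a user $k$ of $G'_n$. Outputs outside $G_n'$ are independent of the blocks and outputs in $G'_n$ and can be discarded. Let $F$ be the set of chips of $G'_n$ within distance $2t-1$ of $k$ in the original pattern. The number of their users is bounded in terms of $t$ and $\Delta$. For large $n$, (4) and (15) thus give $r_k(F)\le1-\delta$.

By Theorem 4(b), every detector of radius $t$ has bit error rate at least $\frac12-m^{-1/6}$ on this user. Moreover,

$$\mathsf E\|p_k-p_k^{(t)}\|_{\rm TV}\ge\mathsf E\big[p_k(X_k)-p_k^{(t)}(X_k)\big]\ge1-2\cdot2^{-\delta m/4}.$$

Average over the users and apply property 3. Choosing first $\zeta$ small and then $m$ large proves Theorem 3, since neither choice depends on $t$. ∎

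*Remark:* By Theorem 4(b), the lower bound on the bit error rate survives the disclosure of a small positive fraction of the users. Placing one chip on each edge of an ordinary graph preserves hyperfiniteness and its failure. Hence every non-hyperfinite bounded-degree graph sequence carries a pairwise observation model, with edge-dependent channels, whose gap persists under side information. This is a converse to the positive result of [11].

### C. Proof of Theorem 5

Splitting each weight equally gives every user the share $c\Lambda/\Gamma$. The MAP threshold thus follows from Theorem 4.

For a finite set $U$ of users of $\mathcal G$, counting edges gives

$$\Gamma|\mathcal I(U)|=\Lambda|U|-e(U\cup\mathcal I(U)).$$

The supremum of the density $c|\mathcal I(U)|/|U|$ is therefore $c(\Lambda-h)/\Gamma$.

Suppose that this number is less than $1$. For each $t$, (4) bounds by it the share of every user whose ball of radius $2t$ matches that of $\mathcal G$, where $F$ is the set of chips in the ball. Theorem 4(b) then applies with a $\delta$ independent of $t$.

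Suppose instead that it exceeds $1$. Choose a finite $U$ of density greater than $1$, and replace it by a densest nonempty subset. For $F=\mathcal I(U)$, (4) shows that no share exceeds the density of $U$. The average share over $U$ equals that density, so every share in $U$ does. By transitivity, every user of $\mathcal G$ lies in a copy of $U$, contained in a ball of fixed radius around it. The same holds for all but $o(K)$ users of $G_n$, and Theorem 4(a) completes the proof. ∎

## VII. Conclusion

For bounded-degree linear systems with bounded inputs, hyperfiniteness is necessary and sufficient for local estimation to match MAP estimation at all loads, on average over SNR. The worst-case gap is the fraction of users outside the hyperfinite part. For random binary systems at high load, balanced shares determine which users can be decoded from any set of chips.

The lower bounds concern the outputs that an estimator reads, and do not assert hardness for all efficient algorithms. We have not determined whether the average over SNR can be removed from Theorem 2, or the smallest load at which a given non-hyperfinite pattern has a gap.
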